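# How Large Is The Favour? The Regression Functions That A Causal DAG Allows

Claude

*Autonomous unpublished manuscript*

## Abstract

Collider regression improves a regressor by projecting it onto a subspace that must contain the truth. We ask the converse question: given a causal DAG and the law of the covariates, which functions can be the regression function? We show that they always form a linear space, so one orthogonal projection dominates every correction that is guaranteed not to hurt. We determine the closure of this space for mechanisms with densities bounded above and below, and for all nondegenerate linear Gaussian models. It is described by one equation per spouse of the target. Although no variable is hidden, these equations can be exponentially stronger than all the mean independences given by d-separation. For Gaussian covariates, the additional benefit can disappear abruptly at a critical edge strength.

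## 1 Introduction

A causal directed acyclic graph (DAG) says more about a regression problem than which covariates to keep. Bouabid, Fawkes and Sejdinovic (2023) observed that a collider $Y\to X_1\leftarrow X_2$ forces $f^*=\mathbb E[Y|X]$ to have constant conditional mean given $X_2$. Projecting a regressor onto this constraint needs no further labels and cannot increase its risk. Their treatment of larger graphs merges all children of $Y$ into one block and excludes edges from children to spouses. They leave finer collider structure for future work.

This raises a more basic question. *When has the graph been used up?* To answer it, we must find the set $\mathcal R$ of all functions that equal $\mathbb E[Y|X]$ in some model with the given graph and the given covariate law. A DAG factorisation is nonlinear, so it is not even clear that $\mathcal R$ is convex.

For intuition, consider an adaptive exam. A candidate of ability $Y$ receives question $Z_1$ and gives answer $C_1$. This answer influences the next question $Z_2$, which receives answer $C_2$, and so on. Every answer is a collider. Because the exam adapts, conditioning on a later answer makes the first question informative about ability, so few conditional independences survive. However, reweighting the data to imitate an exam with random questions restores the lost independences and leaves $\mathbb E[Y|X]$ unchanged.

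We first prove that $\mathcal R$ is a linear space for every DAG and every covariate law (Section 3). We then show, for two broad classes of laws, that the reweighted constraints describe its closure completely (Section 4), and we compare them with d-separation (Section 5). The examples of Section 6 give an exponential separation, a Gaussian phase transition, and two cases where positivity alone does not suffice for the description to hold.

## 2 Background

**Regression notation.** Let $G$ be a DAG on $V\cup\{Y\}$, with every vertex observed. The covariates $X=(X_v)_{v\in V}$ take values in standard Borel spaces and have law $P$. The target $Y$ is real. Norms and inner products are those of $L^2(P)$ unless stated otherwise.

A *realisation* of $P$ is a law of $(X,Y)$, generated along $G$ by one Markov kernel per vertex, such that $X\sim P$ and $\mathbb EY^2<\infty$. We assume that one exists and define

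$$\mathcal R=\{\mathbb E[Y|X=\cdot\,]\ :\ \text{realisations of }P\}\subseteq L^2(P).$$

In a realisation with regression function $f^*$, the generalisation gap between two regressors is

$$\Delta(h,h')=\mathbb E(Y-h(X))^2-\mathbb E(Y-h'(X))^2=\|h-f^*\|^2-\|h'-f^*\|^2 .$$

**Markov boundary.** We write $\operatorname{pa}(v)$ for the parents of $v$ other than $Y$. Let $B$ be the parents of $Y$ and $C$ its children. Let $Z=\operatorname{pa}(C)\setminus(B\cup C)$ be its *spouses*. The Markov boundary of $Y$ is $M=B\cup C\cup Z$. A function is *free of* a variable if it agrees almost everywhere with a function that does not involve that variable.

## 3 The inductive bias of a DAG is linear

**Theorem 3.1.** *For every $G$ and $P$, the set $\mathcal R$ is a linear space.*

Let $\Pi$ be the orthogonal projection onto its closure $\overline{\mathcal R}$. Call $h'$ a *safe* replacement for $h$ if $\Delta(h,h')\ge0$ in every realisation of $P$.

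**Proposition 3.2.** *Let $h\in L^2(P)$. In every realisation, $\Delta(h,\Pi h)=\|h-\Pi h\|^2$. If $h'$ is any safe replacement for $h$, then in every realisation*

$$\Delta(h',\Pi h)=\|h'-\Pi h\|^2 .$$

*Proof.* The first identity is Pythagoras' theorem. Next, $\Delta(h,h')=\|h\|^2-\|h'\|^2-2\langle h-h',f^*\rangle$. This is bounded below on the linear space $\mathcal R$ only if $h-h'\perp\mathcal R$. Hence $\Pi h'=\Pi h$, and the first identity applied to $h'$ gives the second. ∎

So $\Pi h$ is strictly better than every other safe replacement, whichever realisation is the true one. It remains to find $\Pi$.

## 4 Complete Collider Regression

### 4.1 Setup

We work under either of two conditions on $P$.

* **(O) Overlap.** In some realisation, the kernel of each $v\in V$ has a density $k_v$ bounded above and below by positive constants. The density is taken with respect to a probability measure $\mu_v$ that is not a point mass.
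* **(G) Gaussian.** Some realisation is a centred linear Gaussian model with scalar variables and positive noise variances. Here $\mu_v$ is Lebesgue measure.

Only one realisation has to satisfy the condition. The set $\mathcal R$ still ranges over all realisations, including nonlinear and singular ones.

Let $\mu_A=\bigotimes_{v\in A}\mu_v$ and let $p$ be the density of $P$. Define

$$w(x)=\prod_{v\in V\setminus C}p(x_v|x_{\operatorname{pa}(v)}),\qquad q=p/w .$$

Both are determined by $P$. In the realisation provided by (O) or (G),

$$q(x)=\int\prod_{c\in C}k_c(x_c|x_{\operatorname{pa}(c)},y)\,k_Y(dy|x_B).\tag{1}$$

Thus $q$ is the density of the children when the other covariates are set by intervention. It depends only on $x_M$.

### 4.2 One equation per spouse

For $z\in Z$, let $D(z)$ be the set of children of $Y$ that can be reached from $z$ by a directed path *whose vertices after $z$ all lie in $C$*. The *spouse equation* for a function $f(x_M)$ is

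$$\int f\,q\;d\mu_{D(z)}\quad\text{is free of }x_z.\tag{SE}$$

A *solution* is a function of $x_M$ that satisfies (SE) for every $z\in Z$. A set $S\subseteq M$ is *admissible* if $S\cap D(z)\neq\emptyset$ for every $z\in S\cap Z$.

Under (O), we use the ANOVA decomposition $L^2(\mu_M)=\bigoplus_{S\subseteq M}L_S$. Here $L_S$ is the closed span of the products $\prod_{v\in S}u_v(x_v)$ with $u_v$ bounded and $\int u_v\,d\mu_v=0$.

Under (G), write the equation of a child as

$$X_c=\sum_{v\in\operatorname{pa}(c)}\lambda_{cv}X_v+\lambda_{c}Y+\varepsilon_c ,$$

and put $r_c=x_c-\sum_{v\in \operatorname{pa}(c)}\lambda_{cv}x_v$. By (1), $q$ is a Gaussian density in $r=(r_c)_{c\in C}$ whose mean depends only on $x_B$. Its Hermite polynomials are $H_\alpha=q^{-1}(-\partial_r)^\alpha q$, for $\alpha\in\mathbb N^C$.

**Theorem 4.1.** *Under (O) or (G), $\overline{\mathcal R}$ is the closure of the set of bounded solutions. Moreover:*

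*(a) Under (O), $\overline{\mathcal R}$ is the set of all square-integrable solutions, and*

$$\overline{\mathcal R}=q^{-1}\bigoplus_{S\text{ admissible}}L_S .$$

*If each $X_v$ takes $n_v<\infty$ values, then $\dim\mathcal R=\sum_{S\text{ admissible}}\prod_{v\in S}(n_v-1)$.*

*(b) Under (G), $\overline{\mathcal R}$ is the closed span of the polynomials $x_{B\cup Z}^{\,\beta}H_\alpha$ for which $\operatorname{supp}\alpha\cup\operatorname{supp}\beta$ is admissible.*

If $Y$ has a single child, the theorem gives

$$\Pi h=\mathbb E[h|X_M]-\mathbb E[h|X_B,X_Z]+\mathbb E[h|X_B].$$

So the constraint of Bouabid et al. is complete for one collider. Their correction also substitutes $\mathbb E[Y|X_B]$ for the last term, which requires labels.

### 4.3 Computing the projection

Assume (O) and $Z\ne\emptyset$. Let $p_M$ be the density of $X_M$. For a spouse $z$ and a function $h(x_M)$, set

$$m=\int hq\,d\mu_{D(z)},\qquad \gamma=\int\frac{q^2}{p_M}\,d\mu_{D(z)},\qquad \bar m=\frac{\int m\gamma^{-1}d\mu_z}{\int\gamma^{-1}d\mu_z},$$

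$$\Pi_zh=h-\frac{q}{p_M}\,\frac{m-\bar m}{\gamma}.$$

> **Algorithm 1** Procedure to compute $\Pi h$
> 1. Set $h_0=\mathbb E[h|X_M]$.
> 2. Repeat $h_{t+1}=|Z|^{-1}\sum_{z\in Z}\Pi_zh_t$.

**Proposition 4.2.** *Let $\kappa$ be the ratio of the supremum of $p_M/q^2$ to its infimum. Every step of Algorithm 1 is safe, and*

$$\Delta(h_t,\Pi h)\le\Big(1-\frac1{\kappa|Z|}\Big)^t\|h-\Pi h\|^2 .$$

### 4.4 Building the whole graph into a RKHS

One can also fit a regressor directly inside $\overline{\mathcal R}$. Assume (O). Let $\ell_v$ be a bounded measurable kernel whose reproducing kernel Hilbert space (RKHS) is dense in $L^j(\mu_v)$ for all finite $j$. Let $\ell_v^\circ$ be its $\mu_v$-centred version. We abbreviate $\ell_v(x_v,x_v')$ to $\ell_v$.

**Proposition 4.3.** *The RKHS of*

$$k_G(x,x')=\frac1{q(x)q(x')}\prod_{v\in B}\ell_v\;\prod_{c\in C}\Big(1+\ell_c^\circ\prod_{v\in\operatorname{pa}(c)}\ell_v\Big)$$

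*is a dense subspace of $\overline{\mathcal R}$.*

Given $q$ and the base kernels, evaluating $k_G$ takes time linear in the size of $G$.

## 5 Collider Regression beyond d-separation

The obvious way to extend collider regression is to impose every mean independence that d-separation provides. This gives the closed subspace

$$\mathcal I=\big\{f:\ \mathbb E[f|X_{A\cup A'}]=\mathbb E[f|X_A]\ \text{ whenever }A\text{ d-separates }Y\text{ from }A'\big\},$$

which contains $\overline{\mathcal R}$. Let $D^+(z)$ be the set of children of $Y$ that can be reached from a common child of $z$ and $Y$ by *any* directed path, possibly of length zero. Then $D(z)\subseteq D^+(z)$. Let $G^+$ be obtained from $G$ by adding all edges $z\to c$ with $z\in Z$ and $c\in D^+(z)$.

**Theorem 5.1.** *Under (O) or (G), $\mathcal I$ equals the space $\overline{\mathcal R}$ of the graph $G^+$. In particular, $\mathcal I=\overline{\mathcal R}$ if $D(z)=D^+(z)$ for all $z$. For every $P$ satisfying (O), this condition is also necessary.*

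Using d-separation alone therefore amounts to forgetting that the additional edges of $G^+$ are absent.

## 6 Examples

### 6.1 The adaptive exam

Let $G_n$ consist of the path $Z_1\to C_1\to Z_2\to\dots\to Z_n\to C_n$ and the edges $Y\to C_i$. Take binary covariates satisfying (O). Then $D(Z_i)=\{C_i\}$ and $D^+(Z_i)=\{C_i,\dots,C_n\}$.

A set is admissible for $G_n$ when it never contains $Z_i$ without $C_i$. It is admissible for $G_n^+$ when it is empty or its last element along the path is a child. Theorems 4.1 and 5.1 give the following dimensions.

| Knowledge used | Dimension of the hypothesis space |
|---|---|
| Markov boundary | $4^n$ |
| All mean independences from d-separation | $(2\cdot4^n+1)/3$ |
| The whole graph | $3^n$ |

Suppose the error $h-f^*$ has isotropic second moments, as cell means do asymptotically under constant noise variance. Projection onto $\mathcal I$ then leaves more than two thirds of the expected excess risk. Projection onto $\mathcal R$ leaves a fraction $(3/4)^n$.

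### 6.2 A Gaussian phase transition

On $G_2$, let $Y,Z_1,\varepsilon_1,\varepsilon_2,\eta$ be independent standard normal variables, and set

$$C_1=Y+Z_1+\varepsilon_1,\qquad Z_2=bC_1+\eta,\qquad C_2=Y+Z_2+\varepsilon_2 .$$

**Proposition 6.1.** *If $b^2<2/3$, then $\overline{\mathcal R}$ has infinite codimension in $\mathcal I$. If $b^2>2/3$, then $\overline{\mathcal R}=\mathcal I$.*

The spouse equations remain valid above the threshold, but their bounded solutions become dense in $\mathcal I$. For Gaussian covariates, the graph alone therefore does not decide whether d-separation can be improved on.

### 6.3 Positivity is not enough

**Proposition 6.2.** *In each of the following situations, there is an example with $D=D^+$ and a bounded solution outside $\overline{\mathcal R}$:*

*(i) the covariates are binary and $P$ is strictly positive;*

*(ii) in some realisation, every covariate kernel has a strictly positive density.*

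The extra constraint in (i) comes from a saturated Bell inequality. In (ii), it comes from the fact that the mean of a sum of three non-integrable variables can depend on how they are coupled.

## 7 Discussion and Related Work

**Causal knowledge in regression.** The projection principle behind Proposition 3.2 is that of Bouabid et al. (2023). Teshima and Sugiyama (2021) use a causal graph for data augmentation. Gajewski, Xiao and Mazaheri (2026) use the full DAG and obtain a gain inversely proportional to the sample size in linear Gaussian models. These works show that particular procedures help. We know of no earlier description of $\mathcal R$, or proof that a correction exhausts the graph.

**Verma constraints.** If $Y$ were hidden, equation (SE) with $f=1$ would be a constraint on $P$ of the kind found by Robins (1986) and Verma and Pearl (1990). Our reweighting is the fixing operation of Richardson et al. (2023).

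The closest completeness theorem is due to Evans (2018), who shows that such constraints give all the equalities of a hidden-variable model on finite state spaces. Admissible sets are analogous to his parameterizing sets, and our way of passing factors along edges adapts his description of those sets. Tangent spaces of related models are studied by Nabi, Guo and Liu (2026), Phung and Shpitser (2026) and Wei (2026). In contrast, we fix $P$ and describe the regression functions globally, for an observed target that has children. The Gaussian theorem and Propositions 6.1 and 6.2(ii) have no finite-state counterpart.

**Other borrowed ideas.** Storing information inside a real variable is used by Shah and Peters (2020). Algorithm 1 is the method of averaged projections (Bauschke and Borwein, 1996). Proposition 6.2 uses the inequality of Clauser et al. (1969) and a phenomenon discovered by Simons (1977), in the explicit form given by Puccetti et al. (2019).

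**Scope.** Our statements assume that $P$ is known, and we do not analyse the error from estimating it. They describe what follows from the graph alone. With binary labels or additive noise, our corrections remain safe but may no longer be optimal. Requiring faithfulness changes nothing (Appendix B.1). We have not treated the critical value $b^2=2/3$.

## 8 Conclusion

For any DAG and known covariate law, the best safe correction of a regressor is an orthogonal projection. Under overlap or Gaussianity, it is determined by one equation per spouse. When children of the target influence its spouses, these equations can remove far more error than d-separation does.

## References

Bauschke, H. and Borwein, J. (1996). On projection algorithms for solving convex feasibility problems. *SIAM Review* 38.

Bouabid, S., Fawkes, J. and Sejdinovic, D. (2023). Returning the favour: when regression benefits from probabilistic causal knowledge. *ICML*.

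Clauser, J., Horne, M., Shimony, A. and Holt, R. (1969). Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.* 23.

Evans, R. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* 46.

Gajewski, M., Xiao, S. and Mazaheri, B. (2026). Data augmentation via causal-residual bootstrapping. arXiv:2603.15335.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lauritzen, S. (1996). *Graphical Models*. Oxford University Press.

Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439.

Puccetti, G., Rigo, P., Wang, B. and Wang, R. (2019). Centers of probability measures without the mean. *J. Theoret. Probab.* 32.

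Richardson, T., Evans, R., Robins, J. and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.* 51.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.

Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Simons, G. (1977). An unexpected expectation. *Ann. Probab.* 5.

Teshima, T. and Sugiyama, M. (2021). Incorporating causal graphical prior knowledge into predictive modeling via simple data augmentation. *UAI*.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

Wei, H. (2026). Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939.

## A Useful results

We use two standard facts.

* A set $A$ d-separates $Y$ from $A'$ if and only if it separates them in the moral graph of the smallest ancestral set containing $\{Y\}\cup A\cup A'$ (Lauritzen, 1996).
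* Under a centred Gaussian law on $\mathbb R^d$, each $f\in L^2$ is an orthogonal sum $\sum_kf_k$ of polynomials, its Wiener chaos components. Conditional expectation given a set of coordinates commutes with $f\mapsto f_k$. For the standard Gaussian law, Mehler's formula gives $\sum_k\rho^kf_k(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}N)$ for $-1<\rho<1$, where $N$ is standard normal (Janson, 1997, Chapter 4).

**Lemma A.1 (encoding).** *Consider a model on $G$ in which the vertex $Y$ emits a pair $(Y_0,\omega)\in\mathbb R\times\{0,\dots,J-1\}$, and $X\sim P$. If $\tau=\tau(Y_0,\omega,X_B)$ is square-integrable, then $\mathbb E[\tau|X]\in\mathcal R$.*

*Proof.* Fix an increasing bijection $\psi:\mathbb R\to(0,1)$. Define $Y$ by rounding $\tau$ at random to one of the two surrounding points of $\psi(Y_0)+\omega+J\mathbb Z$, with probabilities that preserve the mean. This specifies a kernel from $X_B$ to $\mathbb R$, and $|Y-\tau|\le J$.

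The value of $Y$ modulo $J$ determines $(Y_0,\omega)$, so the children can decode this pair and use their previous kernels. We obtain a realisation of $P$. The rounding has no effect on $X$, so $\mathbb E[Y|X]=\mathbb E[\tau|X]$. ∎

**Lemma A.2 (change of Gaussian law).** *Let $P,Q$ be nondegenerate centred Gaussian laws on $\mathbb R^d$. Let $f$ be bounded, with chaos components $f_k$ under $Q$. Then $f$ lies in the closed span of the $f_k$ in $L^2(P)$.*

*Proof.* Choose coordinates in which $Q$ is standard. For complex $\rho$ with $|\rho|<1$, put

$$F_\rho(x)=(2\pi(1-\rho^2))^{-d/2}\int f(y)\exp\Big(-\frac{\sum_i(y_i-\rho x_i)^2}{2(1-\rho^2)}\Big)dy .$$

Fix a real $\rho_0\in(-1,1)$, and fix $\delta>0$ so small that $e^{\delta|x|^2}$ belongs to $L^2(P)\cap L^2(Q)$. The real part of $\sum_i(y_i-\rho x_i)^2/(1-\rho^2)$ is a quadratic form in $(x,y)$ with coefficients continuous in $\rho$. For $\rho$ in a complex neighbourhood of $\rho_0$, it is therefore at least

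$$\tfrac12|y-\rho_0x|^2-2\delta|x|^2 .$$

On this neighbourhood, $F_\rho(x)$ is holomorphic in $\rho$ and bounded by a constant times $e^{\delta|x|^2}$.

Let $g\in L^2(P)$ be orthogonal to every $f_k$. By the bound just obtained, $\rho\mapsto\mathbb E_P[gF_\rho]$ is real-analytic on $(-1,1)$. By Mehler's formula, its Taylor coefficients at zero are $\mathbb E_P[gf_k]=0$. So it vanishes identically.

As $\rho\uparrow1$, we have $F_\rho\to f$ in $L^2(Q)$, hence in $P$-probability. Since $|F_\rho|\le\sup|f|$, the convergence also holds in $L^2(P)$. Thus $\mathbb E_P[gf]=0$. ∎

## B Supporting proofs

### B.1 Proof of Theorem 3.1

In any realisation, the kernel of $v\in V\setminus C$ is a version of $P(dx_v|x_{\operatorname{pa}(v)})$. Changing the version does not change the joint law, so we may use the same one in all realisations.

Take two realisations with regression functions $f_0,f_1$, and let $t_0,t_1\in\mathbb R$. At the vertex $Y$, toss a fair coin $\omega$ and draw $Y_0$ from the kernel of realisation $\omega$. Let each child use its kernel from realisation $\omega$. Given $\omega$, the pair $(X,Y_0)$ follows realisation $\omega$. Hence $X\sim P$, and $X$ is independent of $\omega$. Lemma A.1 with $\tau=2t_\omega Y_0$ gives $t_0f_0+t_1f_1\in\mathcal R$. ∎

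*Remark.* Suppose realisation $0$ is faithful, and take $(t_0,t_1)=(0,1)$. The new label determines $(Y_0,\omega)$. On $\{\omega=0\}$, it is also independent of $X$ given $Y_0$. So every conditional independence of the new model holds in realisation $0$. Hence if $P$ has one faithful realisation, every element of $\mathcal R$ arises from a faithful one.

### B.2 Proof of Theorem 4.1

**Step 1: the equations are necessary.** Take any realisation. Let $\phi$ be a bounded function and put $f=\mathbb E[\phi(Y)|X]$.

For $v\in V\setminus C$, let $\nu_v=1$ under (O), and let $\nu_v$ be the standard normal density under (G). Multiply the joint law by $w^{-1}\prod_{v\in V\setminus C}\nu_v$. This gives a law $Q$ in which these vertices are independent roots with densities $\nu_v$, while the other kernels are unchanged. The weight is a positive function of $X$, so $f=\mathbb E_Q[\phi(Y)|X]$. Under $Q$, the density of $X$ is $q\prod\nu_v$.

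In the graph of $Q$, the covariates outside $M$ are isolated. So $f$ depends only on $x_M$. Fix $z\in Z$ and write $D=D(z)$. In this graph, $D$ is closed under taking descendants, and deleting $D$ isolates $z$. So under $Q$, the variable $X_z$ is independent of $(Y,X_{V\setminus(D\cup z)})$. It follows that $\int q\,d\mu_D$ is free of $x_z$, and that

$$\mathbb E_Q[f|X_{M\setminus D}]=\mathbb E_Q[f|X_{M\setminus(D\cup z)}].\tag{2}$$

The left side equals $\int fq\,d\mu_D\big/\int q\,d\mu_D$, so (2) is equivalent to (SE). Thus $f$ is a bounded solution. Letting $\phi$ run through the truncations of the identity shows that $\mathcal R$ lies in the closure of the bounded solutions.

**Step 2: constructing elements of $\mathcal R$.** Fix the realisation $(X,Y_0)$ provided by (O) or (G). Let $a(x_B)$ and $s_c(x_c,x_{\operatorname{pa}(c)},y)$, for $c\in C$, be bounded functions such that each $\int s_ck_c\,d\mu_c$ is a constant. We claim that

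$$\mathbb E\Big[a\prod_{c\in C}s_c\,\Big|\,X\Big]\in\mathcal R.\tag{3}$$

Write each $s_c$ as its constant plus a centred part and expand the product. By Theorem 3.1, it suffices to treat $a\prod_{c\in T}s_c$, where $T\subseteq C$ and all the integrals are zero.

At the vertex $Y$, draw $Y_0$ as before, together with independent fair signs $(\sigma_c)_{c\in T}$. For $c\in T$, replace $k_c$ by $(1+\delta\sigma_cs_c)k_c$. This is a probability kernel when $\delta>0$ is small. Relative to the original model with independent signs, the new law has density

$$\Lambda=\prod_{c\in T}(1+\delta\sigma_cs_c).$$

The average of $\Lambda$ over the signs is $1$, so still $X\sim P$. For $\tau=\delta^{-|T|}a\prod_{c\in T}\sigma_c$, the average of $\tau\Lambda$ over the signs is $a\prod_{c\in T}s_c$. Lemma A.1 now proves (3).

If $a$ and the $s_c$ merely have finite moments of all orders, then (3) holds with $\overline{\mathcal R}$ in place of $\mathcal R$. Indeed, truncate each factor and recentre each $s_c$ conditionally on the parents of $c$. The factors converge in every $L^j$ with $j<\infty$, so their product converges in $L^2$ by Hölder's inequality.

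**Step 3: a property of admissible sets.** Let $S$ be admissible. Let $T$ be the set of $c\in C$ that have a directed path inside $C$ to $S\cap C$, including $S\cap C$ itself. Then

$$\text{every vertex of }(S\cap Z)\cup(T\setminus S)\text{ has a child in }T.\tag{4}$$

For $T\setminus S$ this follows from the definition of $T$. For $S\cap Z$ it follows from admissibility.

**Step 4: the case (O).** Let $E_A$ denote integration against $\mu_A$. Equation (SE) reads

$$(\operatorname{Id}-E_z)E_{D(z)}(fq)=0 .$$

This operator is the orthogonal projection of $L^2(\mu_M)$ onto the sum of the $L_S$ with $z\in S$ and $S\cap D(z)=\emptyset$. Both $p_M$ and $q$ are bounded above and below. So the square-integrable solutions form the closed space displayed in (a).

By Step 1 and Theorem 3.1, it remains to show that $q^{-1}\prod_{v\in S}u_v\in\mathcal R$ whenever $S$ is admissible and the $u_v$ are bounded and centred.

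For each $c\in T\setminus S$, choose a $\mu_c$-centred function $\varphi_c(x_c)$ that takes two nonzero values. Insert the factor $1=\varphi_c\cdot(1/\varphi_c)$ in the product. Now distribute the factors as follows.

* Each $c\in T$ keeps its centred factor, $u_c$ or $\varphi_c$.
* Each factor $u_z$ or $1/\varphi_c$ is passed to a child in $T$ of its vertex, using (4).
* The factors $u_v$ with $v\in B$ are collected into $a(x_B)$.

This gives

$$\prod_{v\in S}u_v=a(x_B)\prod_{c\in C}e_c(x_c,x_{\operatorname{pa}(c)}),\tag{5}$$

where $\int e_c\,d\mu_c=0$ for $c\in T$, and $e_c=1$ for $c\notin T$.

The functions $s_c=e_c/k_c$ satisfy the hypotheses of (3). The conditional law of $Y_0$ given $X$ is $q^{-1}\prod_ck_c\cdot k_Y(dy|x_B)$. So the left side of (3) equals $q^{-1}a\prod_ce_c$, as required. The dimension formula follows from $\dim L_S=\prod_{v\in S}(n_v-1)$.

**Step 5: the case (G).** Let $\mathcal W$ be the span of the polynomials in (b).

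*The polynomial solutions are exactly $\mathcal W$.* Use the linear coordinates $(x_B,x_Z,r)$. The map $x_{D(z)}\mapsto r_{D(z)}$ has unit Jacobian. For $c\notin D(z)$, the residual $r_c$ involves neither $x_z$ nor $x_{D(z)}$. So in these coordinates, (SE) says that $\int fq\,dr_{D(z)}$ is free of $x_z$.

The functions $x^\beta H_\alpha$ form a basis of the polynomials in $x_M$. The Fourier transform in $r$ of $x^\beta H_\alpha q$ is $x^\beta(it)^\alpha\hat q(t,x_B)$, and $\hat q$ never vanishes. For $f=\sum a_{\alpha\beta}x^\beta H_\alpha$, equation (SE) therefore says that $\sum a_{\alpha\beta}x^\beta(it)^\alpha$ is free of $x_z$ when $t_{D(z)}=0$. Equivalently, $a_{\alpha\beta}=0$ whenever $\beta_z>0$ and $\alpha_{D(z)}=0$. This proves the claim.

*Every bounded solution lies in $\overline{\mathcal W}$.* The law of $X_M$ under $Q$ is a nondegenerate centred Gaussian. A bounded solution satisfies (2), hence so do its chaos components under $Q$. These components are polynomial solutions, and Lemma A.2 applies.

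*The space $\mathcal W$ lies in $\overline{\mathcal R}$.* Let $\phi_c$ be the density of $\varepsilon_c$, and put $h_{c,j}=\phi_c^{-1}(-\partial)^j\phi_c$. This polynomial has mean zero for $j\ge1$. Differentiating (1) gives

$$x^\beta H_\alpha=\mathbb E\Big[x^\beta\prod_{c\in C}h_{c,\alpha_c}(\varepsilon_c)\,\Big|\,X=x\Big].$$

Suppose $S=\operatorname{supp}\alpha\cup\operatorname{supp}\beta$ is admissible. For $c\in T\setminus S$, let $v_c=\operatorname{Var}(\varepsilon_c)$ and insert the identity

$$1=\frac{\varepsilon_c}{v_c}\cdot x_c+\Big(1-\frac{\varepsilon_cx_c}{v_c}\Big)\cdot1 .$$

In each summand, the first factor has conditional mean zero given all the parents of $c$, and the second depends only on $x_c$. Expand the product. Using (4), pass each second factor and each $x_z^{\beta_z}$ to a child in $T$. Every resulting term has the form (3) with polynomial factors, so it lies in $\overline{\mathcal R}$.

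Together with Step 1, we have shown

$$\overline{\mathcal W}\subseteq\overline{\mathcal R}\subseteq\overline{\{\text{bounded solutions}\}}\subseteq\overline{\mathcal W}.\qquad∎$$

### B.3 Proof of Proposition 4.2

We have $\int(\Pi_zh)q\,d\mu_{D(z)}=\bar m$, which is free of $x_z$. Suppose $f$ satisfies (SE) for $z$. Since $\int(m-\bar m)\gamma^{-1}d\mu_z=0$,

$$\langle f,h-\Pi_zh\rangle=\int\Big(\int fq\,d\mu_{D(z)}\Big)\frac{m-\bar m}\gamma\,d\mu_{M\setminus D(z)}=0 .$$

So $\Pi_z$ is the orthogonal projection onto the functions satisfying that equation. In particular, $\Pi h_t=\Pi h$ for all $t$.

For functions of $x_M$, we have $\|f\|^2=\int(fq)^2(p_M/q^2)\,d\mu_M$. In $L^2(\mu_M)$, the projections of Step 4 commute. So the squared distance to the intersection of their null spaces is at most the sum of the squared distances to each null space. Comparing the two norms gives

$$\|h_t-\Pi h\|^2\le\kappa\sum_z\|h_t-\Pi_zh_t\|^2 .$$

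By convexity and Pythagoras' theorem,

$$\|h_{t+1}-\Pi h\|^2\le\|h_t-\Pi h\|^2-\frac1{|Z|}\sum_z\|h_t-\Pi_zh_t\|^2\le\Big(1-\frac1{\kappa|Z|}\Big)\|h_t-\Pi h\|^2 .$$

Also $\|h_0-\Pi h\|\le\|h-\Pi h\|$. Since $\Delta(h_t,\Pi h)=\|h_t-\Pi h\|^2$, both claims follow. ∎

### B.4 Proof of Proposition 4.3

The RKHS of a product of kernels is the closed span of products of elements of the individual spaces. Here these products have the form $q^{-1}a\prod_ce_c$, with bounded factors and each $\int e_c\,d\mu_c$ constant. They lie in $\mathcal R$ by (3) with $s_c=e_c/k_c$. Since $k_G$ is bounded, convergence in its RKHS implies convergence in $L^2(P)$. So the RKHS lies in $\overline{\mathcal R}$.

For density, approximate each univariate factor in (5), including factors equal to $1$, by an element of the corresponding base RKHS in $L^j$ for large $j$. Use centred approximants for the factors kept by the vertices of $T$. Hölder's inequality then gives convergence of the products in $L^2$. ∎

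### B.5 Proof of Theorem 5.1

The graph $G^+$ has the same ancestral relations as $G$. It has the same sets $B,C,Z$ and the same function $q$. Condition (O) or (G) still holds for it, and its sets $D(z)$ are the sets $D^+(z)$. Write $\mathcal R^+$ for its space of regression functions.

*Proof that $\overline{\mathcal R^+}\subseteq\mathcal I$.* Compare the moral graphs of $G$ and $G^+$ on an ancestral set containing $Y$. Each new edge joins two members of the $G^+$-family of some $c\in C$ in that set. If $z$ is a new parent of $c$, then $z$ and $Y$ have a common child in $G$ that is an ancestor of $c$. So every member of the family other than $Y$ is already a neighbour of $Y$ in the moral graph of $G$.

Any path from $Y$ can therefore be shortened, by jumping directly to the last such neighbour on it, to a path that uses no new edge. Hence every d-separation in the definition of $\mathcal I$ also holds in $G^+$. The inclusion follows from the tower property.

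*Proof that $\mathcal I\subseteq\overline{\mathcal R^+}$.* Let $f\in\mathcal I$. It depends only on $x_M$. Under (G), the chaos components of $f$ under $P$ also lie in $\mathcal I$, so we may assume that $f$ is a polynomial. By Steps 4 and 5, it suffices to prove the spouse equations of $G^+$ for $f$. We treat the spouses in reverse topological order.

Fix $z$. Let $F$ consist of the common children of $z$ and $Y$, together with their descendants. Then $F\cap C=D^+(z)$, and the equations already hold for the spouses in $F$. We claim that

$$\int fq\prod_{v\in F\setminus C}k_v\;d\mu_F=\int fq\,d\mu_{D^+(z)}.\tag{6}$$

Integrate over the vertices of $F$ in reverse topological order. When a vertex $v\notin C$ is reached, all its descendants have been integrated out. The current integral of $fq$ is free of $x_v$: either $v\notin M$, or $v$ is a spouse whose equation holds. So $k_v$ integrates to one and disappears. This proves (6), and the same argument applies to the constant function $1$.

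The remaining factors of $w$ are free of $x_F$. Therefore

$$\mathbb E[f|X_{V\setminus F}]=\frac{\int fq\,d\mu_{D^+(z)}}{\int q\,d\mu_{D^+(z)}} .$$

The set $(V\setminus F)\cup\{Y\}$ is ancestral, and $z$ is not adjacent to $Y$ in its moral graph. So $V\setminus(F\cup z)$ d-separates $Y$ from $z$, and the left side is free of $x_z$. The denominator is also free of $x_z$. This proves the equation for $z$.

Finally, assume (O) and let $c\in D^+(z)\setminus D(z)$. The set $\{z,c\}$ is admissible for $G^+$ but not for $G$, and $L_{\{z,c\}}\ne0$. By Theorem 4.1(a), the two spaces differ. ∎

### B.6 Proof of Proposition 6.1

Let $\phi$ be the standard normal density and put $r_i=c_i-z_i$. Then

$$w=\phi(z_1)\phi(z_2-bc_1),\qquad q\propto\exp\big(-(r_1^2-r_1r_2+r_2^2)/3\big).$$

Hence

$$\log(q/w)=\tfrac12\big(b^2-\tfrac23\big)c_1^2+\text{a polynomial of degree at most one in }c_1.\tag{7}$$

*Suppose $b^2<2/3$.* Let $\lambda(z_1,z_2,c_2)$ be bounded and compactly supported, with zero integral in $z_1$ and zero integral in $c_2$. By (7), the function $g_\lambda=\lambda/w$ has finite squared norm $\int\lambda^2q/w$. For a bounded solution $f$, the equation for $Z_1$ gives

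$$\langle g_\lambda,f\rangle=\int\lambda\Big(\int fq\,dc_1\Big)dz_1\,dz_2\,dc_2=0 .$$

So $g_\lambda\perp\overline{\mathcal R}$.

On the other hand, $f_\lambda=\lambda\mathbf 1_{[0,1]}(c_1)/q$ is bounded and satisfies $\int f_\lambda q\,dc_2=0$. It is therefore a solution for $G_2^+$, so it lies in $\mathcal I$. Moreover, $\langle g_\lambda,f_\lambda\rangle=\int\lambda^2$. Thus the $f_\lambda$ form an infinite-dimensional subspace of $\mathcal I$ that meets $\overline{\mathcal R}$ only at zero.

*Suppose $b^2>2/3$.* Let $g\perp\overline{\mathcal R}$ and put $\Gamma=gw$, so that $\int\Gamma^2q/w<\infty$. Let $u_1,u_2,e_1,e_2$ be bounded and compactly supported, with $\int e_1=\int e_2=0$. Then

$$u_1(z_1)u_2(z_2)e_1(c_1)e_2(c_2)/q$$

is a bounded solution. Orthogonality to all such functions shows that $\tilde\Gamma=\int\Gamma e_2\,dc_2$ is free of $c_1$. By Cauchy–Schwarz, for almost every $(z_1,z_2)$,

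$$\tilde\Gamma^2\int\inf_{c_2\in\operatorname{supp}e_2}(q/w)\;dc_1<\infty .$$

The integral is infinite by (7), so $\tilde\Gamma=0$. Since $e_2$ was arbitrary, $\Gamma$ is free of $c_2$, and hence so is $g$.

Next, $u_1(z_1)e_1(c_1)\mathbf 1_{[0,1]}(r_2)/q$ is also a bounded solution. Orthogonality to it reads

$$\int u_1(z_1)e_1(c_1)\phi(z_1)\,\mathbb E[g|Z_1=z_1,C_1=c_1]\,dz_1\,dc_1=0 .$$

So $\mathbb E[g|Z_1,C_1]=\mathbb E[g|Z_1]$. Also $\mathbb Eg=0$, because constants are solutions.

Now let $f\in\mathcal I$. It satisfies $\mathbb E[f|Z_1,C_1,Z_2]=\mathbb E[f|Z_1,C_1]$ and $\mathbb E[f|Z_1]=\mathbb Ef$. Therefore

$$\langle g,f\rangle=\mathbb E\big[g\,\mathbb E[f|Z_1,C_1]\big]=\mathbb E\big[\mathbb E[g|Z_1]\,f\big]=\mathbb Eg\cdot\mathbb Ef=0 .$$

Hence $\mathcal I\subseteq\overline{\mathcal R}$. ∎

### B.7 Proof of Proposition 6.2

In each example, we find $g\in L^2(P)$ such that $\mathbb E[g(X)|Y]=0$ in every realisation. This implies $g\perp\overline{\mathcal R}$. We then exhibit a bounded solution $f$ with $\langle g,f\rangle\neq0$. In both graphs, $Y$ and the spouses are roots and the children have no descendants, so $D=D^+$.

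*(i)* Take $Z_1\to C_1\leftarrow Y\to C_2\leftarrow Z_2$, where $Z_1,Z_2$ are independent fair bits. Let $W$ be the indicator of the event $C_1\oplus C_2=Z_1Z_2$. With respect to counting measure, set $q=3/8$ where $W=1$ and $q=1/8$ where $W=0$.

The function $z_1z_2$ is not affine modulo 2. So a pair of deterministic responses $c_1(z_1),c_2(z_2)$ achieves $W=1$ on at most three of the four inputs. Eight pairs achieve three, and letting $Y$ choose uniformly among them realises $P$.

In any realisation, the same bound gives $\mathbb E[W|Y]\le3/4$. Since $\mathbb EW=3/4$, equality holds almost surely, and we may take $g=W-3/4$. For $f=(2W-1)/q$, the sum of $fq$ over either child is zero, so $f$ is a solution. However, $\langle g,f\rangle=2$.

*(ii)* Take three children and three spouses, with $Z_i\to C_j$ whenever $i\ne j$. Let $\Pr(N=k)=2^{-k-1}$ for $k\ge0$, and define

$$\theta^0=(2^N,\,2^N,\,-2^{N+1}).$$

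Let $\theta^1$ be $(2^{N+1},1,-2^{N+1})$ or $(1,2^{N+1},-2^{N+1})$, according to an independent fair coin. The vectors $\theta^0$ and $\theta^1$ have the same univariate marginals. Their coordinates sum to $0$ and $1$ respectively.

Let $q_i$ be the density of $\theta^i$ plus an independent standard normal vector. Under $P$, let the children have density $q=(q_0+q_1)/2$, and let the spouses be independent fair signs, independent of the children. To realise $P$, let $Y\in[0,1]$ index the countably many values of $\theta$, and set $C_j=\theta_j(Y)+\varepsilon_j$. Every covariate kernel has a positive density.

Put $g=z_1z_2z_3(c_1+c_2+c_3)$, which lies in $L^2(P)$. In any realisation, the children are independent given $(Y,Z_1,Z_2,Z_3)$, and their sum is conditionally integrable. By Fubini's theorem, each child is then conditionally integrable. The conditional mean of $C_j$ does not involve $Z_j$, so $\mathbb E[g|Y]=0$.

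Finally, $f=z_1z_2z_3(q_1-q_0)/q$ is bounded by $2$. Integrating $fq$ over any two children gives zero, because the univariate marginals of $q_0$ and $q_1$ agree. So $f$ is a solution. However,

$$\langle g,f\rangle=\int(c_1+c_2+c_3)(q_1-q_0)\,dc=1.\qquad∎$$
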